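# How Many Hidden States Replace an Entropy Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ρPOMDP rewards an agent for what it knows, typically through the entropy of its belief. The established way back to an ordinary POMDP approximates the reward by hyperplanes and adds an action for each. For entropy on $N$ states and error $\epsilon$, this takes $\Omega(\epsilon^{-(N-1)/2})$ hyperplanes. We study the alternative of adding only hidden states, for a fixed discounted problem as $\epsilon\to0$. We show that (1) $O(\log^{2N-2}(1/\epsilon))$ states with bounded rewards reproduce the entropy value of every policy within $\epsilon$, if the discount factor may be raised by an arbitrarily small fixed amount, and (2) this order is necessary, whatever the rewards and the discount factor, for a search problem with a suitably chosen noisy sensor. In contrast, some two-state problems need $\epsilon^{-\Omega(1)}$ states if the added state is a deterministic summary of the history, or if the reward is piecewise linear.

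## 1 Introduction

In a Partially Observable Markov Decision Process (POMDP), rewards are attached to states and actions. Many sensing tasks are instead judged by how much the agent knows. Araya-López, Buffet, Thomas and Charpillet [1] introduced ρPOMDPs for such tasks. They showed that a convex Hölder reward on beliefs can be replaced by a piecewise linear and convex (PWLC) one, at an error polynomially small in the number of pieces.

Take their example of locating a hidden object. An agent may learn where the object is by ruling out the other places, so the current state does not reveal whether it has succeeded. They note that the history could be stored in the state, and reject this because of the combinatorial explosion. They also suggest that surveillance cannot be expressed with state-dependent rewards.

This leaves open how large the state space really has to be. We ask for an ordinary POMDP, with the same actions and observations, in which every policy has its original value up to $\epsilon$. For a fixed problem with $N$ states, we obtain three answers.

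- Summarizing the history deterministically can require $\epsilon^{-\Omega(1)}$ states for the entropy reward. For a PWLC reward with two pieces, *every* construction can require that many.
- For entropy, a hidden *random* register brings the size down to $O(\log^{2N-2}(1/\epsilon))$, for arbitrary transition and observation functions. This uses a slightly larger discount factor. With the original one, the size remains polylogarithmic.
- The order $\log^{2N-2}(1/\epsilon)$ cannot be improved. A noisy version of the hidden-object problem needs that many states, even if the POMDP only has to order correctly those randomized policies whose values differ by more than $\epsilon$.

Section 2 fixes notation and recalls the cost of hyperplanes. Section 3 defines surrogate POMDPs and proves the polynomial lower bounds. Section 4 treats entropy, giving the construction (Sec. 4.2) and then the matching lower bound (Sec. 4.3).

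## 2 POMDPs with Belief-dependent Rewards

### 2.1 Model and Notation

We use finite sets $\mathcal S,\mathcal A,\Omega$ of states, actions and observations, with $N=|\mathcal S|\ge2$ and $d=N-1$. Beliefs are row vectors in the simplex $\Delta$, whose center is $c$. The transition and observation functions define the matrices $P^{a,o}(s,s')=T(s,a,s')O(s',a,o)$.

A *history* $h$ is a word of $|h|$ action–observation pairs, and $P_h$ is the product of the corresponding matrices. Normalizing $b_0P_h$ gives the belief $b_h$. A *policy* is a map from histories to actions, or a random mixture of such maps. As in [1], rewards are not observed. For $\gamma\in(0,1)$, the value of a policy is

$$J^\pi=E^\pi\Big[\sum_{t\ge0}\gamma^t\rho(b_{h_t},a_t)\Big].$$

An ordinary POMDP is the case where $\rho$ is linear in $b$. The two information measures proposed in [1] are the negative entropy and the distance from the simplex center. We take them in the forms

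$$\rho_{ent}(b)=\ln N+\sum_sb(s)\ln b(s),\qquad \rho_{dsc}(b)=\|b-c\|_1 .$$

We write $L=\ln(1/\epsilon)$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on the problem and on the discount factors, but never on $\epsilon$.

### 2.2 Approximating with Hyperplanes

The method of [1] replaces $\rho$ with a maximum of linear functions. Each of these can then be turned into a prediction action of an ordinary POMDP [2, 3].

For entropy, no placement of the hyperplanes avoids a polynomial cost. Indeed, $\rho_{ent}$ is 1-strongly convex in the Euclidean norm. If it is within $\epsilon$ of a linear function on a segment $[b,b']$, then the midpoint gives $\|b-b'\|_2^2/8\le2\epsilon$. Every piece thus has diameter at most $4\sqrt\epsilon$, and $\Omega(\epsilon^{-d/2})$ pieces are needed.

## 3 Surrogate POMDPs

### 3.1 Introducing Surrogates

Consider a finite ordinary POMDP with the same $\mathcal A$ and $\Omega$ as a given ρPOMDP, so that both have the same policies. Its states, dynamics, rewards, initial belief and discount factor $\gamma'\in(0,1)$ are unrestricted. We mark its quantities with a prime, and call it an *$\epsilon$-surrogate* if

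$$|J'^\pi-J^\pi|\le\epsilon\quad\text{for every policy }\pi .$$

An optimal policy of a surrogate is $2\epsilon$-optimal in the ρPOMDP.

A designer may care only about how policies compare. Say that a POMDP *$\epsilon$-ranks* the policies if $J^{\pi_1}>J^{\pi_2}+\epsilon$ implies $J'^{\pi_1}>J'^{\pi_2}$. Every $\epsilon$-surrogate $2\epsilon$-ranks them. The next lemma shows that this weaker demand saves no states, so all our lower bounds also apply to it.

**Lemma 3.1.** *A POMDP that $\epsilon$-ranks the policies becomes an $\epsilon$-surrogate after an affine change of its rewards. [Proof in Appendix A]*

### 3.2 Rank Property

Single out two actions, named $0$ and $1$. The policy $\pi_{h,a}$ plays the next action of $h$ while the current history is a proper prefix of $h$. It plays $a$ at $h$, and $0$ at every other history. Define the *gain*

$$G(h)=J^{\pi_{h,1}}-J^{\pi_{h,0}} .$$

**Lemma 3.2.** *If an $\epsilon$-surrogate has $K$ states, there is $v\in\mathbb R^K$ such that, for every $h$,*

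$$|G(h)-G'(h)|\le2\epsilon\quad\text{and}\quad G'(h)=\gamma'^{|h|}\,b_0'P'_h\,v .$$

*In particular, any matrix with entries $G'(h_1h_2)$, with rows indexed by $h_1$ and columns by $h_2$, has rank at most $K$. [Proof in Appendix A]*

### 3.3 History Summaries and Piecewise Linear Rewards

Call a surrogate a *history summary* if its state is a pair $(s,m)$ in which $s$ and the observations follow the original model, while $m$ starts at a fixed value and is updated deterministically from each action and observation. Truncated histories, sliding windows and deterministically rounded beliefs are of this kind.

Consider a system with two states and one observation. Describe the belief by $z=b(1)-b(2)\in[-1,1]$, starting from $z=0$. Action $0$ resets $z$ to $0$, and action $1$ leaves it unchanged. Four more actions apply

$$z\mapsto \tfrac23z+\tfrac j6,\qquad j\in\{\pm1,\pm2\}.\tag{1}$$

All six are affine maps of $[-1,1]$ into itself, so they are given by stochastic matrices.

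**Theorem 3.3.** *For this system and any $\gamma\in(0,1)$:*

1. *with reward $\rho_{ent}$, every $\epsilon$-surrogate that is a history summary has $\Omega(\epsilon^{-c_1})$ states, where $c_1=\ln(3/2)/\ln(9/(4\gamma))$;*
2. *with reward $\rho_{dsc}=|z|$, every $\epsilon$-surrogate has $\Omega(\epsilon^{-c_2})$ states, where $c_2=\ln2/\ln(6/\gamma^5)$.*

*[Proof in Appendix A]*

A general polylogarithmic construction must therefore go beyond history summaries. It must also use more about $\rho$ than the convexity and Hölder conditions of [1].

## 4 The Entropy Reward

The additional property that we use is analyticity. For $0<\theta\le\pi/4$, let $\mathcal C_\theta$ be the set of $x\in\mathbb C^N$ whose coordinates are nonzero and satisfy $|\arg x_i|<\theta$. Call $\rho$ *admissible* if there are $\alpha\in(0,1]$, $K_\alpha$, $\theta$ and $R$ such that, for every action $a$:

- $|\rho(b,a)-\rho(b',a)|\le K_\alpha\|b-b'\|_1^\alpha$ on $\Delta$;
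- the map $x\mapsto\rho(x/\sum_ix_i,a)$ extends from the positive orthant to a holomorphic function $\hat\rho(\cdot,a)$ on $\mathcal C_\theta$, bounded in modulus by $R$.

The negative entropy is admissible. It is $\alpha$-Hölder for every $\alpha<1$. On $\mathcal C_{\pi/4}$, each $z_i=x_i/\sum_jx_j$ lies in the half-disc $\{|z|\le\sqrt2,\ \mathrm{Re}\,z>0\}$, where $z\ln z$ is holomorphic and bounded. The same holds for the entropy of a single state variable. Polynomials and linear combinations of admissible rewards are also admissible, so sensing costs can be included.

### 4.1 Interpolating in Log-odds

We describe an interior belief by its log-odds $u_i=\ln(b(i)/b(N))$, for $i\le d$. The inverse map is $\beta(u)=(e^u,1)/(1+\sum_ie^{u_i})$, with $e^u$ taken coordinatewise.

Both bounds use the following standard type of estimate, which holds for any placement of the nodes.

**Lemma 4.1.** *Let $f$ be holomorphic and bounded by $M$ on an open polydisc of radius $\theta$ in $\mathbb C^D$. In each coordinate, take at least $n$ distinct nodes within $\theta/6$ of the center. On the concentric polydisc of radius $\theta/6$, the tensor Lagrange interpolant differs from $f$ by at most $D2^{D+1}M2^{-n}$. [Proof in Appendix B]*

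The construction will turn interpolation weights into probabilities. Some weights are negative, but suitable nodes make their total mass small.

**Lemma 4.2.** *Let $\theta\in(0,1]$, $\lambda>1$, $\Lambda>0$, $n\ge1$ and $m=\lceil 5d/(2\ln\lambda)\rceil$. There are a set $B\subset\mathbb R^d$ with $|B|\le(1+24(\Lambda+1)nm/\theta)^d$ and real weights $w(u,y)$ such that, for all $u\in[-\Lambda,\Lambda]^d$,*

$$\sum_{y\in B}|w(u,y)|\le\lambda,\qquad\Big|f(u)-\sum_{y\in B}w(u,y)f(y)\Big|\le\eta:=d2^{d+1}R2^{-n},$$

*whenever $f$ is holomorphic and bounded by $R$ on the tube $\{u\in\mathbb C^d:\max_i|\mathrm{Im}\,u_i|<\theta\}$. [Proof in Appendix B]*

### 4.2 A Polylogarithmic Surrogate

The construction has three steps. We first keep the belief away from the boundary of $\Delta$. We then track it with a signed random register, and finally bound the accumulated error.

**Smoothing.** For $\delta\in(0,1)$, set

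$$\tilde P^{a,o}(s,s')=(1-\delta)P^{a,o}(s,s')+\frac{\delta}{N|\Omega|},\qquad\tilde b_0=(1-\delta)b_0+\delta c .$$

Let $\tilde b_h$ be the normalization of $\tilde b_0\tilde P_h$.

**Lemma 4.3.** *Under any policy in the original model, $E\|b_{h_t}-\tilde b_{h_t}\|_1\le4(t+1)\delta$. [Proof in Appendix B]*

Let $u_0$ be the log-odds of $\tilde b_0$, and let $\Phi_{a,o}(u)$ be those of $\beta(u)\tilde P^{a,o}$. The entries of both vectors lie between $\delta/(N|\Omega|)$ and $1$. Hence $u_0$ and $\Phi_{a,o}(u)$ lie in $[-\Lambda,\Lambda]^d$, where $\Lambda=\ln(N|\Omega|/\delta)$. Apply Lemma 4.2 with this $\Lambda$.

**The register.** The register holds a pair $(y,\sigma)\in B\times\{-1,0,1\}$. To *draw at $u$* means the following:

- for each $y'\in B$, with probability $|w(u,y')|/\lambda$, replace $y$ by $y'$ and multiply $\sigma$ by the sign of $w(u,y')$;
- with the remaining probability, set $\sigma=0$.

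The register is initialized by drawing at $u_0$, from $\sigma=1$ and any $y$. After action $a$ and observation $o$, it draws at $\Phi_{a,o}(y)$.

The surrogate's state is $(s,o,y,\sigma)$. The pair $(s,o)$ is generated by the original model, and the agent sees only $o$. Storing $o$ lets the dynamics factor into a transition function and an observation function. There are $3N|\Omega||B|$ states. The reward and the discount factor are

$$r'\big((s,o,y,\sigma),a\big)=\lambda\,\sigma\,\rho(\beta(y),a),\qquad\gamma'=\lambda\gamma .$$

Each draw shrinks the expected signal by a factor $\lambda$, and the larger discount factor compensates for this.

**Error propagation.** The register affects neither $s$ nor $o$, so histories have their original law. For $|h|=t$, define

$$\chi_h(y)=\lambda^{t+1}E\big[\sigma_t\mathbf 1\{y_t=y\}\mid h\big],\qquad\chi_h(f)=\sum_y\chi_h(y)f(y).$$

By construction, $\chi_\emptyset=w(u_0,\cdot)$ and $\chi_{hao}=\sum_y\chi_h(y)\,w(\Phi_{a,o}(y),\cdot)$. In particular $\|\chi_h\|_1\le\lambda^{t+1}$.

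Fix an action $\bar a$. For any history $k$, let $f_k(u)=\hat\rho\big((e^u,1)\tilde P_k,\bar a\big)$. The sector $|\arg z|<\theta$ is a convex cone, so positive matrices map $\mathcal C_\theta$ into itself. Thus every $f_k$ is holomorphic and bounded by $R$ on the same tube, *however long $k$ is*.

For real $u$, we have $f_k(\Phi_{a,o}(u))=f_{aok}(u)$. Lemma 4.2 therefore gives

$$|\chi_\emptyset(f_k)-f_k(u_0)|\le\eta,\qquad|\chi_{hao}(f_k)-\chi_h(f_{aok})|\le\lambda^{|h|+1}\eta .$$

Telescoping along $h$, and using $f_h(u_0)=\rho(\tilde b_h,\bar a)$, we obtain

$$\Big|\sum_y\chi_h(y)\rho(\beta(y),\bar a)-\rho(\tilde b_h,\bar a)\Big|\le(t+1)\lambda^t\eta.\tag{2}$$

For every deterministic policy, and hence for every policy,

$$\begin{aligned}
|J'^\pi-J^\pi|&\le\sum_t\gamma^tE\Big|\sum_y\chi_{h_t}(y)\rho(\beta(y),a_t)-\rho(b_{h_t},a_t)\Big|&&\text{(as }\gamma'=\lambda\gamma)\\
&\le\sum_t\gamma^t\Big[(t+1)\lambda^t\eta+K_\alpha E\|\tilde b_{h_t}-b_{h_t}\|_1^\alpha\Big]&&\text{(Eq. 2, Hölder condition)}\\
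&\le\frac{\eta}{(1-\gamma')^2}+\frac{K_\alpha(4\delta)^\alpha}{(1-\gamma)^2}.&&\text{(Jensen, Lemma 4.3)}
\end{aligned}$$

**Theorem 4.4.** *Consider a ρPOMDP with $N$ states and an admissible reward, such as $\rho_{ent}$.*

1. *For each fixed $\gamma'\in(\gamma,1)$, it has an $\epsilon$-surrogate with discount factor $\gamma'$, with $O(L^{2N-2})$ states, and with rewards bounded by $(\gamma'/\gamma)\|\rho\|_\infty$.*
2. *With $\gamma'=\gamma$, it has one with $O(L^{2N-1})$ states and rewards of size $O(\epsilon^{-1/2})$. It also has one with $O(L^{3N-2})$ states and rewards bounded by $e\|\rho\|_\infty$.*

*Proof.* For part 1, take $\lambda=\gamma'/\gamma$. The error above is at most $\epsilon$ for some $n=O(L)$ and $\ln(1/\delta)=O(L)$. Then $\Lambda=O(L)$ and $m=O(1)$, so $|B|=O(L^{2d})$.

For part 2, let $t_0=O(L)$ be the least positive integer with $\gamma^{t_0}\|\rho\|_\infty/(1-\gamma)\le\epsilon/2$. Add a clock that stops at $t_0$. Pay $\lambda^{t+1}\sigma\rho(\beta(y),a)$ at times $t<t_0$, and nothing afterwards. The terms with $t<t_0$ are bounded as before, and the others contribute at most $\epsilon/2$. Taking $\lambda=\gamma^{-1/2}$ gives the first claim. Taking $\lambda=1+1/t_0$, for which $m=O(L)$, gives the second. ∎

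Only the initial distribution of the surrogate depends on $b_0$. One solution of the surrogate over its whole belief space thus serves every initial belief of the ρPOMDP.

### 4.3 A Matching Lower Bound

In the *hidden-object problem*, a motionless object lies in one of $N$ cells, chosen uniformly. Action $i\in\{1,\dots,N\}$ inspects cell $i$. It returns $+$ with probability $p$ if the object is there and with probability $q$ otherwise, where $0<q<p<1$. The other observation is $-$. Action $0$ waits and always returns $-$. The reward is $\rho_{ent}$. Put

$$\mu=\ln\frac pq,\qquad\nu=\ln\frac{1-q}{1-p}.$$

Every pair $\mu,\nu>0$ arises, from $q=(1-e^{-\nu})/(e^\mu-e^{-\nu})$ and $p=qe^\mu$.

The argument again has three steps. Lemma 4.5 extracts from the gains a convolution kernel whose Fourier transform can be bounded below. Lemma 4.6 shows that a surrogate approximates this kernel with low rank. Theorem 4.7 then recovers a large Fourier matrix from the approximation.

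For a positive vector $x$ with sum $S$, let

$$F(x)=S\,\rho_{ent}(x/S)=S\ln N+\sum_ix_i\ln x_i-S\ln S .$$

Let $f(u)=F(e^u,1)$. With $\mathbf e_1$ the first unit vector, set

$$g(u)=q\,f(u+\mu\mathbf e_1)+(1-q)f(u-\nu\mathbf e_1)-f(u).$$

Suppose that $h$ consists of inspections of the cells $i\le d$, with $m_i$ positive and $n_i$ negative answers at cell $i$. Then $P_h=c_h\,\mathrm{diag}(e^{u_h},1)$, where

$$(u_h)_i=m_i\mu-n_i\nu,\qquad c_h=q^{\sum m_i}(1-q)^{\sum n_i}.$$

The policies $\pi_{h,1}$ and $\pi_{h,0}$ differ by one last inspection of cell 1, after which the belief stays fixed. Hence

$$G(h)=\frac{\gamma^{|h|+1}c_h}{(1-\gamma)N}\,g(u_h).\tag{3}$$

Write $\partial_\Sigma=\partial_1+\dots+\partial_d$, and define

$$\mathcal D=(-1)^N\partial_1\cdots\partial_d\,\partial_\Sigma(\partial_\Sigma-1),\qquad\psi=\mathcal Dg,\qquad\hat\psi(\xi)=\int_{\mathbb R^d}\psi(u)e^{\mathrm i\xi\cdot u}du .$$

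**Lemma 4.5.** *On $\mathbb R^d$, we have $|\psi(u)|=O(e^{-\|u\|_\infty})$ and $|\hat\psi(\xi)|\ge q\,(1-\cos\mu\xi_1)\,e^{-\pi\|\xi\|_1}$. [Proof in Appendix C]*

**Lemma 4.6.** *Let $\nu/\mu$ be irrational. There are constants $W_0,C_2,C_3$ with the following property. Let $Q$ be the denominator of a continued-fraction convergent of $\nu/\mu$, and let $W$ be an integer with $W_0\le W\le Q/C_2$. If $\epsilon\le e^{-C_3Q}$ and some $\epsilon$-surrogate has $K$ states, then there is a function $\Psi(u,v)=\sum_{i=1}^K\phi_i(u)\tilde\phi_i(v)$, with bounded measurable factors, such that*

$$|\Psi(u,v)-\psi(u+v)|\le e^{-W}\qquad\text{for all }u,v\in[-W,W]^d .$$

*[Proof in Appendix C]*

**Theorem 4.7.** *Fix $N\ge2$, $\gamma\in(0,1)$ and a sensor with $\nu/\mu$ irrational. There is $c_0>0$ such that every $\epsilon$-surrogate of the hidden-object problem has at least*

$$c_0\ln^{2N-2}(1/\epsilon)$$

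*states, for a sequence of values $\epsilon\to0$. If $\nu/\mu$ has bounded partial quotients, for instance if $\nu/\mu=\sqrt2$, the bound holds for all sufficiently small $\epsilon$.*

*Proof.* For an integer $\ell\ge1$, consider the grids

$$U=\Big\{\frac{\mu j}{\ell}:0\le j<\ell^2\Big\}^d,\qquad\Xi=\Big\{\frac{2\pi(k+1/2)}{\mu\ell}:0\le k<\ell^2\Big\}^d .$$

Up to unimodular row factors, the matrix $(e^{-\mathrm i\xi\cdot u})_{u\in U,\xi\in\Xi}$ is a tensor power of the discrete Fourier matrix of order $\ell^2$. It has order $\ell^{2d}$, and all its singular values equal $\ell^d$.

For $\xi\in\Xi$, the number $\mu\xi_1$ is at distance at least $\pi/\ell$ from $2\pi\mathbb Z$, so $1-\cos\mu\xi_1\ge2/\ell^2$. Also $\|\xi\|_1=O(\ell)$. By Lemma 4.5, there is a constant $C_0$ with $|\hat\psi(\xi)|\ge e^{-C_0\ell}$ on $\Xi$.

Fix an integer $C_1\ge\max(2\mu,\,3C_0+3)$. Given a large convergent denominator $Q$, put $\ell=\lfloor Q/(C_1C_2)\rfloor$ and $W=C_1\ell$. Suppose that $\epsilon\le e^{-C_3Q}$ and that an $\epsilon$-surrogate has $K$ states. With $\Psi$ from Lemma 4.6, the matrix

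$$Z(u,\xi)=\frac1{\hat\psi(\xi)}\int_{[-W,W]^d}\Psi(u,v)\,e^{\mathrm i\xi\cdot v}\,dv,\qquad u\in U,\ \xi\in\Xi,$$

has rank at most $K$. Replacing $\Psi(u,v)$ by $\psi(u+v)$, and the cube by $\mathbb R^d$, would give exactly $e^{-\mathrm i\xi\cdot u}$. Since $\|u\|_\infty\le W/2$, we have for large $\ell$

$$|Z(u,\xi)-e^{-\mathrm i\xi\cdot u}|\le e^{C_0\ell}\Big[(2W)^de^{-W}+\int_{\|x\|_\infty>W/2}|\psi(x)|\,dx\Big]\le e^{C_0\ell-W/3}\le e^{-\ell}.$$

The difference of the two matrices has operator norm at most $\ell^{2d}e^{-\ell}$, which is below $\ell^d$ for large $\ell$. So $Z$ is invertible, and $K\ge\ell^{2d}=\Omega(Q^{2d})$.

The values $\epsilon=e^{-C_3Q}$ form the required sequence. If the partial quotients are bounded, consecutive denominators have bounded ratio. For every small $\epsilon$, the largest denominator $Q\le L/C_3$ is then $\Omega(L)$. ∎

In particular, no finite POMDP with these actions and observations gives every policy its exact value. This already holds for the rational sensor $p=3/4$, $q=1/2$, because $\ln2/\ln(3/2)$ is irrational.

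The irrationality assumption is needed. If $\nu/\mu$ is rational, the log-odds lie on a lattice and take only $O(L^{d})$ values during the first $O(L)$ steps, so they can simply be stored.

## 5 Conclusions

We have determined the worst-case number of states needed to express an entropy reward through state-dependent rewards, with no new actions. For fixed $N$, and with the surrogate free to use a slightly larger discount factor, it is $\Theta(\log^{2N-2}(1/\epsilon))$. With $K$ states, the error is therefore $\exp(-\Theta(K^{1/(2N-2)}))$ in the worst case, whereas $K$ hyperplanes leave an error $\Omega(K^{-2/(N-1)})$ in the reward. In the construction, each dimension of the simplex costs one logarithm for precision and another for approaching the boundary. The order of difficulty in [1] is also reversed: a two-piece linear reward can be exponentially more expensive than entropy.

Earlier work removes belief dependence by enlarging the action set. Spaan et al. [2] introduced prediction actions for this purpose, and Satsangi et al. [3] proved them equivalent to PWLC belief rewards, so the bound of Sec. 2.2 applies to them. Fehr et al. [4] keep the belief reward and replace convexity with Lipschitz continuity. Adding a deterministic automaton to the state is the usual treatment of history-dependent rewards [5, 6], and Theorem 3.3 limits that approach here. Abel et al. [7] ask which policy orderings a Markov reward can express on a fixed state space. Our lower bounds answer a quantitative version of that question in which the state space may grow.

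Several tools come from elsewhere. Bounding a number of states by a matrix rank goes back to Carlyle and Paz [8], and simulating signed weights with probabilities, at a geometric loss, to Turakainen [9]. Lovejoy [10] interpolates on belief grids with nonnegative weights. Complex extensions of the filter underlie the analyticity results of Han and Marcus [11]. Bandtlow and Slipantschuk [12] apply Lagrange interpolation to holomorphic transfer operators under a contraction assumption, which we do not need. Obtaining root-exponential rates through a logarithmic change of variable is classical [13].

Our results concern the size of a model. The constants in the construction grow quickly with $N$, and we make no claim that solving a surrogate is faster than the method of [1]. The lower bounds concern all policies, and do not apply to a model that only has to share one optimal policy with the original. When the discount factor must be kept exactly, a factor $\log(1/\epsilon)$ remains between the upper and lower bounds, and a larger gap remains if the rewards must also stay bounded.

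## Appendix

### A Proofs for Section 3

**Lemma 3.1.** Let $\pi_-$ and $\pi_+$ minimize and maximize $J'$. They exist because the POMDP is finite and discounted. For any $\pi$, some mixture $\bar\pi$ of these two has $J'^{\bar\pi}=J'^\pi$. If $J'$ is constant, take $\bar\pi=\pi_-$.

The ranking property, applied in both directions, gives $|J^\pi-J^{\bar\pi}|\le\epsilon$. Both $J$ and $J'$ are affine in the mixing probability. Hence $J^{\bar\pi}=k_1J'^\pi+k_0$, with $k_0,k_1$ independent of $\pi$. Replace $r'$ by $k_1r'+(1-\gamma')k_0$. ∎

**Lemma 3.2.** Let $v_a(s)$ be the surrogate's value, from state $s$, of playing $a$ once and then $0$ forever. The two policies act identically unless $h$ occurs, so the formula for $G'$ holds with $v=v_1-v_0$. Each of the two values is accurate to $\epsilon$. Finally, $G'(h_1h_2)$ is the product of the row vector $\gamma'^{|h_1|}b_0'P'_{h_1}$ and the column vector $\gamma'^{|h_2|}P'_{h_2}v$. ∎

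**Theorem 3.3.** Both rewards vanish at $z=0$, so $G(h)=\gamma^{|h|+1}\rho(z_h)$. The images of $[-1,1]$ under the maps of Eq. 1 with $j=\pm2$ cover $[-1,1]$. Every point of the interval is thus within $(2/3)^t$ of some $z_h$ with $|h|=t$.

*Part 1.* Let $\zeta=(2/3)^t$. By approximating points spaced $3\zeta$ apart, we find at least $1/(2\zeta)$ histories of length $t$ whose values $z_h$ are $\zeta$-separated. If the summary takes fewer than $1/(4\zeta)$ values, three of these histories share a value $m$. On these three,

$$G'(h)=\gamma'^t\sum_sb_h(s)v(s,m)$$

is an affine function of $z_h$. But $\rho_{ent}''(z)=1/(1-z^2)\ge1$, so $\rho_{ent}$ at the middle point lies at least $\zeta^2/2$ below the chord. Lemma 3.2 then forces $\gamma^{t+1}\zeta^2/2\le4\epsilon$. Consequently, $\epsilon<\gamma^{t+1}(4/9)^t/8$ implies $K\ge(3/2)^t/4$. Take the largest such $t$.

*Part 2.* Let $y_0=0$ and $y_k=\frac32(y_{k-1}-j_k/6)$. Here $j_k$ is chosen in $\{1,2\}$ if $y_{k-1}\ge0$, and in $\{-1,-2\}$ otherwise. By induction, $|y_k|\le1/2$. Applying the maps of Eq. 1 in the order $j_t,\dots,j_1$ sends $z$ to $(2/3)^t(z-y_t)$. Moreover,

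$$6y_t=-\sum_{k\le t}j_k(3/2)^{t-k+1}.$$

If two allowed sequences first differ at index $k$, they differ there by 1. The difference of their values $6y_t$, multiplied by $2^{t-k+1}$, is then an odd integer. So we obtain $2^t$ suffixes whose thresholds $y_t$ are separated by $\zeta=2^{-t}/6$. For any two thresholds $y,y'$,

$$|y-\zeta-y'|-2|y-y'|+|y+\zeta-y'|=2\zeta\,\mathbf 1\{y=y'\}.\tag{4}$$

Approximate each of the points $y-\zeta$, $y$, $y+\zeta$ by a prefix of length $4t+8$. The error is at most $(2/3)^{4t+8}\le4^{-t}/25$. Form the matrix of $G'$ on these prefixes and suffixes, and divide it by $\gamma^{5t+9}(2/3)^t$.

If $\epsilon\le\gamma^{5t+9}6^{-t}/50$, the entry for a point $z$ and a threshold $y'$ is within $2\cdot4^{-t}/25$ of $|z-y'|$. Combine the rows as in Eq. 4. The result is a matrix of order $2^t$ and rank at most $K$, whose entries differ from those of $2\zeta I$ by at most $8\cdot4^{-t}/25<2\zeta/2^t$. It is strictly diagonally dominant, so $K\ge2^t$. Again take the largest permitted $t$. ∎

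### B Proofs for Sections 4.1 and 4.2

**Lemma 4.1.** Put the center at $0$, and let $r=\theta/6$. In one variable, the divided difference of $z^k$ on $j+1$ nodes is a sum of $\binom kj$ monomials of degree $k-j$ in those nodes. By Newton's formula, the interpolant of $z^k$ is bounded on $|z|\le r$ by

$$\sum_j\binom kj r^{k-j}(2r)^j=(\theta/2)^k .$$

For a multi-index $k$, both $z^k$ and its tensor interpolant are therefore bounded by $(\theta/2)^{|k|}$. They coincide when all $k_i<n$. The Taylor coefficients of $f$ are at most $M\theta^{-|k|}$ in modulus. The error is thus at most $2M\sum_{k:\max_i k_i\ge n}2^{-|k|}\le D2^{D+1}M2^{-n}$. ∎

**Lemma 4.2.** Consider first the nodes $\{0\}\cup I$, where $I=\{\pm1,\pm3,\dots,\pm(2n-1)\}$. With $\omega(x)=\prod_{j\in I}(x-j)$, the Lagrange basis is

$$\varphi_0(x)=\frac{\omega(x)}{\omega(0)},\qquad\varphi_j(x)=\frac{x\,\omega(x)}{j(x-j)\,\omega'(j)}\quad(j\in I).$$

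For $|x|\le1/2$, we have $|\omega(x)|\le|\omega(0)|=((2n-1)!!)^2$. If $j$ has $i$ elements of $I$ below it, then

$$|\omega'(j)|=2^{2n-1}\,i!\,(2n-1-i)!\ \ge\ (2n)!!\,(2n-2)!!\ \ge\ |\omega(0)| .$$

The last step uses $(2k-1)(2k+1)\le(2k)^2$. Hence $|\varphi_0(x)|\le1$ and $|\varphi_j(x)|\le2|x|/j^2$. Since $\sum_{j\in I}j^{-2}\le\pi^2/4$, the absolute values of the basis sum to at most $1+5|x|$.

Now let $H=\theta/(12n)$, and let $B$ be the set of points of $(H/m)\mathbb Z^d$ in $[-\Lambda-1,\Lambda+1]^d$. It has the stated size. Given $u$, take a nearest lattice point $y^0$, and use the nodes $y^0_i+H(\{0\}\cup I)$ in coordinate $i$. Their product lies in $B$. Let $w(u,\cdot)$ be the tensor Lagrange weights at $u$.

In each coordinate, $|u_i-y_i^0|/H\le1/(2m)$. The weights thus have total absolute value at most $(1+5/(2m))^d\le\lambda$. The nodes and $u$ lie within $\theta/6$ of $y^0$ in each coordinate, so Lemma 4.1 bounds the error. ∎

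**Lemma 4.3.** It suffices to treat a deterministic policy. Let $x_h=b_0P_h$ and $\tilde x_h=\tilde b_0\tilde P_h$, for the histories of length $t$ that are consistent with it. Each family is a probability distribution on pairs $(h,s)$, and $\tilde x_h\ge(1-\delta)^{t+1}x_h$. Hence $\sum_h\|x_h-\tilde x_h\|_1\le2(t+1)\delta$, and

$$E\|b_{h_t}-\tilde b_{h_t}\|_1=\sum_h\big\|x_h-\|x_h\|_1\tilde b_h\big\|_1\le\sum_h\Big(\|x_h-\tilde x_h\|_1+\big|\|\tilde x_h\|_1-\|x_h\|_1\big|\Big)\le4(t+1)\delta .\qquad∎$$

### C Proofs for Section 4.3

**Lemma 4.5.** By homogeneity, $F(x)=x_Nf(u)$ with $u_i=\ln(x_i/x_N)$. Under this identity, $x_i\partial_{x_i}$ acts on $f$ as $\partial_i$ for $i\le d$. The operator $x_N\partial_{x_N}$ acts as $1-\partial_\Sigma$, so $x_N^2\partial_{x_N}^2$ acts as $\partial_\Sigma(\partial_\Sigma-1)$.

The derivative $\partial_{x_1}\cdots\partial_{x_d}\partial_{x_N}^2$ annihilates every term of $F$ except $-S\ln S$, which it maps to $(-1)^Nd!\,S^{-N}$. Therefore

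$$\kappa(u):=\mathcal Df(u)=\frac{d!\,e^{u_1+\dots+u_d}}{(1+\sum_ie^{u_i})^N}=d!\prod_{j=1}^N\beta_j(u).$$

The smallest coordinate of $\beta(u)$ is at most $e^{-\|u\|_\infty}$. Since

$$\psi=q\,\kappa(\cdot+\mu\mathbf e_1)+(1-q)\,\kappa(\cdot-\nu\mathbf e_1)-\kappa,$$

the first claim follows.

The Jacobian of $u\mapsto(\beta_1,\dots,\beta_d)$ is $\prod_{j\le N}\beta_j$. So $\kappa$ is the density of the log-odds of a uniformly distributed belief $b$. With $\xi_N=-(\xi_1+\dots+\xi_d)$, Dirichlet's integral gives

$$\hat\kappa(\xi)=E\prod_{j=1}^Nb(j)^{\mathrm i\xi_j}=\prod_{j=1}^N\Gamma(1+\mathrm i\xi_j).$$

As $|\Gamma(1+\mathrm it)|^2=\pi t/\sinh(\pi t)\ge e^{-\pi|t|}$ and $|\xi_N|\le\|\xi\|_1$, we get $|\hat\kappa(\xi)|\ge e^{-\pi\|\xi\|_1}$. Finally,

$$\hat\psi(\xi)=\hat\kappa(\xi)\big(qe^{-\mathrm i\mu\xi_1}+(1-q)e^{\mathrm i\nu\xi_1}-1\big),$$

and the last factor has real part at most $-q(1-\cos\mu\xi_1)$. ∎

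**Lemma 4.6.** Take $C_2=\max(2,224\mu)$ and $n=7W$.

*Reachable log-odds.* The convergent $P/Q$ satisfies $|\nu/\mu-P/Q|<Q^{-2}$, with $P$ and $Q$ coprime. Let $n_0=\lceil Q/\nu\rceil$. Let $X$ be the set of numbers in $[-Q,Q]$ of the form $m\mu-(n_0+j)\nu$, with $m\in\mathbb Z$ and $0\le j<Q$. For these numbers, $0\le m=O(Q)$.

A number of this form is within $\mu/Q$ of $-n_0\nu+(mQ-jP)\mu/Q$, and $mQ-jP$ runs through all the integers. So $X$ meets every closed subinterval of $[-Q,Q]$ of length $3\mu/Q$.

Each $x\in X^d$ equals $u_h$ for some history $h=h_x$ of length $O(Q)$. Apply Lemma 3.2 to the histories $h_xh_y$. The prefactor in Eq. 3 is a row factor times a column factor, and it is at least $e^{-O(Q)}$. Dividing by it gives a matrix $A$ of rank at most $K$ with

$$|A(x,y)-g(x+y)|\le\epsilon\,e^{O(Q)}\qquad(x,y\in X^d).\tag{5}$$

*Nodes.* Given $z\in[-W,W]$, choose the least point of $X$ in each interval

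$$[z+4j\mu/Q,\ z+(4j+3)\mu/Q],\qquad0\le j<n .$$

These intervals lie in $[z,z+1/8]\subset[-Q,Q]$, by the choice of $C_2$. Consecutive nodes are at least $\mu/Q$ apart. On the complex disc of radius $1/8$ about $z$, the absolute values of their Lagrange basis thus sum to at most

$$\sum_{j<n}\frac{(Q/(4\mu))^{n-1}}{j!\,(n-1-j)!}=\frac{(Q/(2\mu))^{n-1}}{(n-1)!}\le e^{Q/(2\mu)}.\tag{6}$$

For $u\in[-W,W]^d$, make this choice in every coordinate. Let $\varphi^u_x$, for $x\in X^d$, be the resulting tensor basis, with $\varphi^u_x=0$ if $x$ is not a node.

*The approximation.* Define

$$\Psi(u,v)=\sum_{x,y\in X^d}(\mathcal D\varphi^u_x)(u)\;A(x,y)\;\varphi^v_y(v),$$

where $\mathcal D$ differentiates the polynomial with its nodes held fixed. The first factor does not depend on $v$, and the last does not depend on $u$. Since $A$ has rank at most $K$, the function $\Psi$ has the required form, with piecewise polynomial factors.

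The function $f$ is holomorphic where all $|\mathrm{Im}\,u_i|<\pi/2$, because $1+\sum_ie^{u_i}$ has real part above 1 there. So $(u',v')\mapsto g(u'+v')$ is holomorphic on the polydisc of radius $3/4$ about $(u,v)$. On it, the function is $O(We^{2W})$, which is at most $e^{3W}$ for large $W$.

Apply Lemma 4.1 with $D=2d$, together with Eqs. 5 and 6. On the polydisc of radius $1/8$, the polynomial that interpolates the entries of $A$ differs from $g(u'+v')$ by $O(e^{3W}2^{-7W})+\epsilon e^{O(Q)}$. By Cauchy's estimates, applying $\mathcal D$ in $u'$ and evaluating at the center multiplies this bound by a constant. Hence

$$|\Psi(u,v)-\psi(u+v)|\le O(e^{3W}2^{-7W})+\epsilon\,e^{O(Q)}.$$

Since $7\ln2>4$, the first term is at most $e^{-W}/2$ once $W_0$ is large enough. Since $W\le Q$, so is the second once $C_3$ is large enough. ∎
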